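\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PICS}{\mathrm{PICS}}
\newcommand{\HAR}{\mathrm{HAR}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{One Sampling Policy for Every Monotone Notion of a Good Enough Subset of Normal Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the selection of $m$ out of $k$ normal alternatives with a fixed simulation budget. We call a goal any requirement on the selected means that stays satisfied when a selected alternative is replaced by a better one. Containing the best alternative is one example. For a common variance, we prove that a single halving policy attains, on every instance and for every goal, at least a fraction $c/\log k$ of the error exponent of the best adaptive policy that knows the goal and knows the means up to their labels. Here $c>0$ is universal, and the halving policy is told neither the goal nor anything about the means. For every $k$ and $m$, no policy guarantees a fraction of larger order over all instances and goals. With unequal variances, the guarantee is divided by the ratio of the largest variance to the smallest.
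\end{abstract}

\section{Introduction}

Choosing among system designs by stochastic simulation is costly, and the cost is highest when the exact best design must be found. Ordinal optimization lowers it by softening the goal: one returns a subset of $m$ out of $k$ alternatives and asks only that it be good enough \cite{ho1992,lee1999}. This phrase has many meanings. The subset may have to contain the best alternative, or the $\ell$ best \cite{koenig1985}, or $\ell$ of the best $g$, or one alternative close to the best. Alternatively, its total performance may have to be nearly maximal. Sampling procedures are usually derived for one meaning at a time.

Our starting point is the work of Zhang, Chen, Jia and Peng \cite{zhang2021} on subsets that contain the best alternative. They pose the allocation as a Bayesian control problem and derive a look-ahead policy. They prove that it is consistent and, under a further condition, that $m-1$ of its limiting sampling ratios vanish. They also report that it performs comparably to a dedicated policy on a different goal, the selection of one good alternative. This raises two questions. How small can the error probability be for a given softened goal and given means? And does a policy need to know the goal at all?

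Much is known about exact selection. The rate-optimal static allocation was characterized in \cite{glynn2004}. Successive rejects \cite{audibert2010} and sequential halving \cite{karnin2013} find the best alternative with an error exponent that is optimal up to logarithmic factors, and \cite{audibert2010} gives a lower bound over the relabelings of each instance. Successive accepts and rejects \cite{bubeck2013} finds the exact top $m$. For $m=1$, a loss of order $\log k$ is unavoidable when the means are unknown \cite{carpentier2016,degenne2023,goldberger2026}, and recent policies optimize the worst-case exponent relative to a prescribed measure of difficulty \cite{komiyama2025,khair2026}. With fixed confidence, nearly instance-optimal bounds for the exact top $m$ appear in \cite{chen2017top}.

Less is known about softened goals. The closest work to ours is \cite{zhao2023}. It treats $m=1$ and bounds the probability that sequential halving returns an alternative more than $\varepsilon$ below the best, for all $\varepsilon$ at once. That bound is matched up to logarithmic factors on particular families of instances; see also \cite{katz2020}. For larger $m$, \cite{chen2017adaptive} studies total performance with a given tolerance, and \cite{chen2025} finds the worst-case sample complexity of retaining a nearly best alternative. We know of no earlier result giving the optimal exponent of a subset containing the best on every instance, even up to logarithmic factors.

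We answer both questions up to a factor of order $\log k$, for normal alternatives with a common variance, for all $m$, and for all goals that are monotone in the selected means. The benchmark is an oracle that samples fully sequentially and knows the goal and the means up to their labels. A halving version of successive accepts and rejects, which uses only $k$, $m$ and the budget, matches the exponent of this oracle up to a factor $O(\log k)$ on every instance (Theorem~\ref{thm:main}). Both exponents are governed by one deterministic quantity, the smallest root-mean-square perturbation of the means that makes the halving policy miss the goal. Over all goals, the order $\log k$ cannot be improved for any $m$. For the goal of \cite{zhang2021} alone, a factor of order $\log(k-m+1)$ is necessary (Theorem~\ref{thm:sharp}).

The policy is a variant of known ones \cite{karnin2013,bubeck2013,karpov2020}, and the contribution is the lower bound. It shows that any sample path that misleads the halving policy can be turned into paths that mislead an arbitrary policy (Theorem~\ref{thm:script}). One ingredient lets the apparent mean of an alternative drift with the logarithm of its sample size. We take this idea from the infinite-armed lower bound of Gong and Sellke \cite{gong2023}.

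Section~\ref{sec2} defines goals and the oracle. Section~\ref{sec3} presents the policy and its analysis, Section~\ref{sec4} works out two examples, and Section~\ref{sec5} concludes.

\section{Problem Formulation}\label{sec2}

Let $1\le m<k$ and $d=k-m$. Replications of alternative $i$ are $N(\mu_i,\sigma_i^2)$, and all replications are independent. Write $\mu_{\langle1\rangle}\ge\cdots\ge\mu_{\langle k\rangle}$ for the ordered means; ties are allowed. Let $\sigma_{\min}>0$ and $\sigma_{\max}$ be the extreme standard deviations, and let $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$. A policy $\pi$ with budget $T$ takes at most $T$ replications, adaptively and possibly with randomization, and then selects a set $\widehat S$ of size $m$. We write $N_i$ for the number of replications it gives to alternative $i$.

For $x\in\mathbb R^k$, let $x_S$ be the multiset $\{x_i:i\in S\}$. For multisets of equal size, write $v\preceq v'$ if they can be paired so that each element of $v$ is at most its partner. Equivalently, for each real $t$, $v$ has no more elements above $t$ than $v'$ has. Let $\Pi(\mu)$ be the set of rearrangements of $\mu$. Counting elements above $t$ shows that, for $x\in\Pi(\mu)$ and $|S|=|B|$,
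\begin{equation}\label{eq:dual}
x_S\preceq\mu_B\quad\Longleftrightarrow\quad \mu_{B^c}\preceq x_{S^c}.
\end{equation}

A \emph{goal} is a collection $\G$ of multisets of size $m$ such that $v\in\G$ and $v\preceq v'$ imply $v'\in\G$. It may be defined in terms of the ordered means. Each of the following conditions on $v$ defines a goal:
\begin{itemize}
\item $\max v\ge\mu_{\langle1\rangle}$, the goal of \cite{zhang2021};
\item at least $\ell$ elements of $v$ are at least $\mu_{\langle g\rangle}$;
\item $\max v\ge\mu_{\langle1\rangle}-\varepsilon$, or $\min v\ge\mu_{\langle m\rangle}-\varepsilon$;
\item the sum of $v$ is at least $\sum_{j\le m}\mu_{\langle j\rangle}-\varepsilon$.
\end{itemize}

The probability of incorrect selection is $\PICS_T(\pi,\mu,\G)=\Pr_\mu\{\mu_{\widehat S}\notin\G\}$. The \emph{oracle error} is
$$\PICS_T^*(\mu,\G)=\inf_\pi\frac{1}{|\Pi(\mu)|}\sum_{x\in\Pi(\mu)}\PICS_T(\pi,x,\G),$$
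where the variances stay with the labels. This is the optimal value of the Bayesian control problem whose prior reveals the ordered means and hides only their labels. The policy in the infimum may depend on $T$, $\G$, the variances and the ordered means. For a sequence $\pi$ of policies, one for each budget, define the exponents
\begin{align*}
\Psi(\pi,\mu,\G)&=\liminf_{T\to\infty}-T^{-1}\log\PICS_T(\pi,\mu,\G),\\
\Psi^*(\mu,\G)&=\limsup_{T\to\infty}-T^{-1}\log\PICS^*_T(\mu,\G).
\end{align*}

\section{Dynamic Allocation Policy}\label{sec3}

Let $L=\lceil\log_2\max(m,d)\rceil$. For $s=0,\dots,L$, put
$$\rho_s=2^{L-s},\quad p_s=\min(m,\rho_s),\quad q_s=\min(d,\rho_s),$$
and let $p_{L+1}=q_{L+1}=0$. The policy of \emph{halving accepts and rejects} (HAR) starts from $A_0=\{1,\dots,k\}$. At stage $s$, the active set $A_s$ has $p_s+q_s$ members, and HAR does the following.
\begin{enumerate}
\item It takes $n_s=\lfloor T/(2(L+1)\rho_s)\rfloor$ new replications of each $i\in A_s$ and computes their average $y_{i,s}$.
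\item It accepts the set $U_s$ of the $p_s-p_{s+1}$ alternatives with the largest averages.
\item It rejects the set $W_s$ of the $q_s-q_{s+1}$ alternatives with the smallest averages.
\item It sets $A_{s+1}=A_s\setminus(U_s\cup W_s)$.
\end{enumerate}
The output is $\bigcup_sU_s$, which has $m$ members. Since $|A_s|\le2\rho_s$, at most $T$ replications are used. We assume $T\ge4k(L+1)$, so that $n_s\rho_s\ge T/(4(L+1))$.

A \emph{run} is an execution of steps 2--4 with arbitrary real numbers $y_{i,s}$ and arbitrary tie-breaking. It is \emph{$\eta$-accurate} if
\begin{equation}\label{eq:acc}
\sum\nolimits_{i\in A_s}(y_{i,s}-\mu_i)^2\le\rho_s\eta^2,\qquad s=0,\dots,L.
\end{equation}
The \emph{margin} $\eta_*=\eta_*(\mu,\G)$ is the infimum of those $\eta$ for which some $\eta$-accurate run has an output $B$ with $\mu_B\notin\G$. It is infinite if there is no such run, and it does not depend on the labels.

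\begin{prop}\label{prop:up}
For $T\ge4k(L+1)$,
$$\PICS_T(\HAR,\mu,\G)\le(L+1)2^{k/2}\exp\Big(\!-\frac{\eta_*^2T}{16(L+1)\sigma_{\max}^2}\Big).$$
\end{prop}

\begin{IEEEproof}
If HAR misses the goal, the left side of (\ref{eq:acc}) is at least $\rho_s\eta_*^2$ at some stage $s$. Given the past, $n_s\sum_{i\in A_s}(y_{i,s}-\mu_i)^2/\sigma_i^2$ is a chi-square variable $Y$ with at most $k$ degrees of freedom, so $\E e^{Y/4}\le2^{k/2}$. Apply Markov's inequality at $Y\ge n_s\rho_s\eta_*^2/\sigma_{\max}^2$ and sum over $s$.
\end{IEEEproof}

We next show that the margin limits every policy. For a run, let
$$u_s=\min_{i\in U_s}y_{i,s},\qquad l_s=\max_{i\in W_s}y_{i,s},$$
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Then $l_s\le u_s$. Moreover, $y_{i,s}\le u_s$ on $A_s\setminus U_s$, and $y_{i,s}\ge l_s$ on $A_s\setminus W_s$. The sets $U_L$ and $W_L$ are singletons. If $U_s\ne\emptyset$ and $s<L$, then $m>\rho_{s+1}$, and therefore
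\begin{equation}\label{eq:count}
p_{s'}=\rho_{s'},\quad|U_{s'}|\ge\rho_{s'}/2\qquad(s<s'\le L).
\end{equation}
Negating $\mu$ and $y$ while exchanging $m$ with $d$ exchanges the roles of $U_s$ and $W_s$. Thus (\ref{eq:count}) and the two lemmas below have mirror versions for the rejected alternatives.

\begin{lemma}\label{lem:comp}
In an $\eta$-accurate run with $\eta>0$, let $\theta=4\eta$, $s<L$ and $U_s\neq\emptyset$. There is a set $\Gamma_s\subset U_{s+1}$ with $|\Gamma_s|\ge5\rho_s/32$ whose means lie in $[u_{s+1}-\theta,u_s+\theta]$. In particular, $u_{s+1}\le u_s+2\theta$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:acc}), at most $\rho_s/16$ alternatives have an error larger than $\theta$ at stage $s$, and at most $\rho_s/32$ do at stage $s+1$. Remove them from $U_{s+1}$, which has at least $\rho_s/4$ members by (\ref{eq:count}). Each remaining member has $y_{i,s}\le u_s$ and $y_{i,s+1}\ge u_{s+1}$, which bounds its mean as claimed.
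\end{IEEEproof}

The next lemma hides one low value among $n$ others so that no single position is conspicuous. Write $\|\xi\|=(\E\xi^2)^{1/2}$.

\begin{lemma}\label{lem:hide}
Let $n\ge1$ and $\theta>0$. Suppose $v_0,\dots,v_n$ lie in an interval of length $w$, and $v_1,\dots,v_n\ge b-\theta$. There are constants $\nu_0,\dots,\nu_n\ge b$ and a random rearrangement $x$ of $(v_0,\dots,v_n)$ such that $\|x_i-\nu_i\|\le\theta+4w/\sqrt n$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Let $2^g\le n<2^{g+1}$ and $I_0=\{1,\dots,2^g\}$. For $h<g$, split $I_h$ into a lower and an upper half according to the values $v_i$. Let $I_{h+1}$ be a half with the smaller range of values, and let $F_h$ be the other half. Put $F_g=I_g$, a singleton. The values in $I_h$ have range at most $2^{-h}w$, and $|F_h|\ge2^{g-h-1}$.

Choose $f_h$ uniformly from $F_h$ for each $h$. Move $v_0$ to position $f_0$, move $v_{f_h}$ to position $f_{h+1}$ for $h<g$, and move $v_{f_g}$ to position $0$. Leave all other values in place. Set $\nu_i=\max(v_i,b)$ for $i\ge1$ and $\nu_0=\nu_{f_g}$. The index $f_g$ is not random, and $|x_0-\nu_0|\le\theta$.

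A position $i\in F_h$ changes with probability at most $2^{h+1-g}$. It then changes by at most $2^{1-h}w$, because $f_{h-1}$ and $f_h$ both lie in $I_{h-1}$ when $h\ge1$. Hence $\E(x_i-v_i)^2\le8w^2/2^g\le16w^2/n$. Finally, $|v_i-\nu_i|\le\theta$ for $i\ge1$.
\end{IEEEproof}

The following deterministic theorem is the core of the note. It fixes in advance a \emph{script} $z_i(n)$, the apparent mean of the $n$th replication of alternative $i$. Whatever a policy samples and selects, the scripts turn out to be close to a labeling of $\mu$ under which its selection is no better than that of the given run.

\begin{thm}\label{thm:script}
Let $\eta>0$ and $T\ge1$, and suppose that an $\eta$-accurate run has output $B$. There are real numbers $z_i(n)$ with the following property. For all nonnegative integers $N_1,\dots,N_k$ with sum at most $T$ and every set $S$ of size $m$, some $x\in\Pi(\mu)$ satisfies $x_S\preceq\mu_B$ and
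\begin{equation}\label{eq:cost}
\sum_{i=1}^k\sum_{n=1}^{N_i}(z_i(n)-x_i)^2\le(300\eta)^2T.
\end{equation}
\end{thm}

\begin{IEEEproof}
Put $\theta=4\eta$. Steps 1--3 construct the scripts. Steps 4 and 5 construct a random $x$ that always satisfies $x_S\preceq\mu_B$ and satisfies (\ref{eq:cost}) in expectation, which suffices.

\emph{Step 1: a level $b$.} If $\max_sl_s\le\min_su_s$, set $b=\max_sl_s$ and call the run \emph{static}.

Otherwise call it \emph{drifting}, and let $c$ be the first stage with $\max_{s\le c}l_s>\min_{s\le c}u_s$. Since $l_c\le u_c$, either $l_c>\min_{s<c}u_s$ or $u_c<\max_{s<c}l_s$. By (\ref{eq:dual}), the theorem is invariant under the mirror symmetry, so we may assume the former. Let $a<c$ minimize $u_s$ over $s<c$, and set $b=u_a$. Then
\begin{equation}\label{eq:level}
l_s\le b\le u_s\quad(s<c),\qquad b<l_c\le u_c.
\end{equation}
The sets $U_a$ and $W_c$ are nonempty, and by (\ref{eq:count}) so is $U_s$ for all $s\ge a$.

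In both cases, call $i$ a \emph{stray} if $i\in B$ and $\mu_i<b-\theta$, or if $i\notin B$ and $\mu_i>b+\theta$.

\emph{Step 2: a pool and a ladder.} For a static run, let $P^+=P^-=P=\emptyset$, $r=0$ and $\beta(n)\equiv b$. For a drifting run, the \emph{pool} is $P=P^+\cup P^-$, where
\begin{align*}
P^+&=(A_{a+1}\cap B)\cup\{\text{strays in }U_a\},\\
P^-&=(A_{c+1}\setminus B)\cup\{\text{strays in }W_{c-1}\cup W_c\}.
\end{align*}
Let $r=|P^-|$. We have $|P^+|\ge p_{a+1}=\rho_a/2$ and $r\le q_{c-1}\le2\rho_c$. If $r>0$, then $r\ge\rho_c/2$. This follows from the mirror version of (\ref{eq:count}) when $c<L$, and from $\rho_L=1$ when $c=L$. We claim that
\begin{align}
\sum\nolimits_{i\in P}(\mu_i-b)^2&\le3\rho_a\eta^2,\label{eq:P1}\\
\sum\nolimits_{i\in P^-}\mathrm{dist}(\mu_i,[b,u_c])^2&\le3\rho_c\eta^2.\label{eq:P2}
\end{align}

For (\ref{eq:P1}), a member of $P$ with $\mu_i>b$ lies in $A_a\setminus U_a$, so $y_{i,a}\le b$. These members contribute at most $\rho_a\eta^2$. A member with $\mu_i<b$ lies in $A_{c+1}$ or in some $U_s$ with $a\le s\le c$. By (\ref{eq:level}), $y_{i,c}\ge b$ or $y_{i,s}\ge b$, respectively. These members contribute at most $\sum_{s\ge a}\rho_s\eta^2\le2\rho_a\eta^2$.

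For (\ref{eq:P2}), members of $A_{c+1}$ have $y_{i,c}\in[b,u_c]$. A stray in $W_s$, $s\in\{c-1,c\}$, has $\mu_i>b$ and $y_{i,s}\le u_c$. Each distance is thus at most an error at stage $c-1$ or $c$, and $\rho_{c-1}+\rho_c=3\rho_c$.

Next let $J=\lfloor(u_c-b)/(2\theta)\rfloor$ and $\beta_j=b+2j\theta$. For $1\le j\le J$, let $s_j$ be the first stage after $a$ with $u_{s_j}\ge\beta_j$. Then $u_{s_j-1}<\beta_j$, so Lemma~\ref{lem:comp} gives $u_{s_j}<\beta_{j+1}$. Hence $a<s_1<\cdots<s_J\le c$. By the same lemma, the disjoint sets $\Lambda_j=\Gamma_{s_j-1}\subset P^+$ satisfy
\begin{equation}\label{eq:rung}
|\Lambda_j|\ge\frac{\rho_{s_j}}4\ge\frac{2^{J-j}\rho_c}{4},\qquad|\mu_i-\beta_j|\le\theta\quad(i\in\Lambda_j).
\end{equation}
Define $t_j=2^{j-J}\cdot4T/\rho_c$ for $1\le j\le J$, and define the \emph{ladder}
$$\beta(n)=b+2\theta\,|\{j:t_j<n\}|,\qquad n\ge0.$$
For $1\le g\le j$, at most $t_{j-g+1}=2^{1-g}t_j$ positive integers $n$ have $\beta(n)=\beta_{j-g}$. Since $\sum_{g\ge1}g^22^{-g}=6$,
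\begin{equation}\label{eq:climb}
\sum\nolimits_{n\ge1}(\beta_j-\beta(n))_+^2\le48\theta^2t_j\qquad(1\le j\le J).
\end{equation}

\emph{Step 3: hiding the other strays.} Let $O^+=B\setminus P$ and $O^-=B^c\setminus P$. Suppose that $U_s$ contains a stray of $O^+$. In a drifting run, $s<a$. In a static run, $s<L$, because errors at stage $L$ are at most $\eta<\theta$. In both cases $u_s,u_{s+1}\ge b$. Thus $\Gamma_s$ contains no stray, and $\Gamma_s\subset O^+$.

For a stray $i\in U_s$, put $w_i=u_s-\mu_i$. Then $\theta<w_i\le y_{i,s}-\mu_i$. By (\ref{eq:acc}), the strays of $U_s$ satisfy
$$\sum\nolimits_i\lceil w_i^2/\theta^2\rceil\le2\rho_s\eta^2/\theta^2=\rho_s/8\le|\Gamma_s|.$$
We can therefore give each of them its own group of $\lceil w_i^2/\theta^2\rceil$ members of $\Gamma_s$. The means of the stray and its group lie in $[\mu_i,u_s+\theta]$, an interval of length at most $2w_i$. Apply Lemma~\ref{lem:hide} to each stray and its group. Every other position $i\in O^+$ keeps its value and gets $\nu_i=\max(\mu_i,b)$.

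The mirror construction applies to $O^-$. Indeed, in a drifting run its strays lie in sets $W_s$ with $s\le c-2$, so $l_s,l_{s+1}\le b$, and the non-strays of $W_{s+1}$ lie in $O^-$.

We obtain random values $x_i^0$ that rearrange $\mu$ within $O^+$ and within $O^-$. We also obtain constants $\nu_i$, at least $b$ on $O^+$ and at most $b$ on $O^-$, such that
\begin{equation}\label{eq:delta}
\|\delta_i\|\le9\theta,\qquad\text{where }\delta_i=|x^0_i-\nu_i|.
\end{equation}
On $P$, put $\nu_i=b$ and $\delta_i=0$. The scripts are
$$z_i(n)=\begin{cases}\max(\nu_i,\beta(n)),&i\in O^+\cup P,\\ \nu_i,&i\in O^-.\end{cases}$$

\emph{Step 4: placing the pool values.} Now fix $N_1,\dots,N_k$ and $S$, and let $D=S^c$. Since $|O^-|=d-r$, we can fix a set $R\subset D\setminus O^-$ with $|R|=r$. Let $\zeta:R\to P^-$ be a uniformly random bijection. Put $\omega_i=\mathrm{dist}(\mu_{\zeta(i)},[b,u_c])$ for $i\in R$, and $\omega_i=0$ otherwise. By (\ref{eq:P2}) and the lower bound on $r$, we have $\|\omega_i\|^2\le6\eta^2\le\theta^2$.

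Let $H=\{i\in O^+\cup P:\beta(N_i)>b\}$. At most $T/t_j=2^{J-j}\rho_c/4$ positions have $N_i>t_j$. By (\ref{eq:rung}), there is thus an injection $\lambda$ on $H$ with $\lambda(i)\in\Lambda_j$ whenever $\beta(N_i)=\beta_j$. If $H\ne\emptyset$, then also $|H|\le\rho_{s_1}/4\le\rho_a/8$.

Each position $i\in O^+\cup P$ has up to three \emph{candidates}:
$$x_i^0\ \text{ if }i\in O^+,\quad\mu_{\lambda(i)}\ \text{ if }i\in H,\quad\mu_{\zeta(i)}\ \text{ if }i\in R.$$
The positions with no candidate form the set $V=P\setminus(H\cup R)$. Every other position of $O^+\cup P$ receives its largest candidate. Exactly $|V|$ of the values of $O^+\cup P$ are left over, and we place them on $V$ in uniformly random order. Positions in $O^-$ receive $x_i^0$. This defines $x^1\in\Pi(\mu)$. With $D_0=O^-\cup R$,
\begin{equation}\label{eq:dom}
\mu_{B^c}\preceq x^1_{D_0},
\end{equation}
because $O^-$ retains its own values and $x_i^1\ge\mu_{\zeta(i)}$ on $R$. In a static run, $H$, $R$ and $V$ are empty and $x^1=x^0$.

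Consider first a position in $V$. Its script equals $b$ for $n\le N_i$. A leftover value is either a pool value, or a value $x_i^0$ with $i\in O^+\cap(H\cup R)$ that was displaced by a pool value $v\ge x_i^0$. In the second case $v$ is not left over, and $(x_i^0-b)^2\le(v-b)^2+\delta_i^2$, since $\nu_i\ge b$. We have $|H|+|R|\le9\rho_a/8$ and $|V|\ge|P^+|-|H|\ge3\rho_a/8$. So (\ref{eq:P1}) and (\ref{eq:delta}) give, for $i\in V$,
$$\E(x_i^1-b)^2\le\frac{3\rho_a\eta^2+(9\rho_a/8)\,81\theta^2}{3\rho_a/8}\le(16\theta)^2.$$

Consider next $i\in(O^+\cup P)\setminus V$ and $0\le n\le N_i$. We claim that
\begin{equation}\label{eq:low}
x_i^1\ge z_i(n)-\delta_i-\omega_i-\theta.
\end{equation}
Indeed, $x_i^1\ge\nu_i-\delta_i$ on $O^+$, $x_i^1\ge\beta(N_i)-\theta$ on $H$, and $x_i^1\ge b-\omega_i$ on $R$. These inequalities prove (\ref{eq:low}), because $\nu_i=b$ on $P$ and $\beta(n)=b$ off $H$.

In the other direction, the three candidates are at most $\nu_i+\delta_i$, $\beta(N_i)+\theta$ and $\beta_J+2\theta+\omega_i$, respectively. Hence
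$$x_i^1\le z_i(n)+\delta_i+\omega_i+2\theta+\gamma_i(n)+\gamma_i'(n),$$
where $\gamma_i(n)=\beta(N_i)-\beta(n)$ on $H$, $\gamma_i'(n)=\beta_J-\beta(n)$ on $R$, and each is zero elsewhere.

Define $\xi_i=|x_i^1-b|$ on $V$, and $\xi_i=\delta_i+\omega_i+2\theta$ at all other positions. We have shown that $\|\xi_i\|\le16\theta$ for every $i$, that
\begin{equation}\label{eq:dev}
|x_i^1-z_i(n)|\le\xi_i+\gamma_i(n)+\gamma'_i(n)\qquad(n\le N_i),
\end{equation}
and that
\begin{equation}\label{eq:side}
x_i^1\ge b-\xi_i\ \ (i\notin O^-),\qquad x_i^1\le b+\xi_i\ \ (i\in O^-).
\end{equation}
If $\beta(N_i)=\beta_j$ with $j\ge1$, then $t_j<N_i$. Also $r\le2\rho_c$, and $\gamma'$ vanishes when $J=0$. Therefore (\ref{eq:climb}) gives
\begin{equation}\label{eq:gam}
\sum_{i,\,n\le N_i}\gamma_i(n)^2\le48\theta^2T,\quad\sum_{i,\,n\le N_i}\gamma_i'(n)^2\le384\theta^2T.
\end{equation}

\emph{Step 5: matching the actual selection.} Both $D$ and $D_0$ have $d$ members. Fix a pairing of the positions $i\in D\setminus D_0$ with the positions $i'\in D_0\setminus D$. Note that $i\notin O^-$ and $i'\in O^-$. Exchange the two values of a pair whenever $x^1_{i'}>x^1_i$, and call the result $x$. Then $x^1_{D_0}\preceq x_D$, so (\ref{eq:dom}) and (\ref{eq:dual}) give $x_S\preceq\mu_B$.

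By (\ref{eq:side}), an exchange alters each of its two values by at most $\xi_i+\xi_{i'}$. The pairing is not random, so $\|x_i-x_i^1\|\le32\theta$ for all $i$. Combine this with (\ref{eq:dev}), (\ref{eq:gam}) and $\sum_iN_i\le T$. Minkowski's inequality bounds the expectation of the left side of (\ref{eq:cost}) by
$$\big(32+16+\sqrt{48}+\sqrt{384}\big)^2\theta^2T\le(75\theta)^2T=(300\eta)^2T.$$
This completes the proof.
\end{IEEEproof}

A standard change of measure turns scripts into error probabilities. For a given policy, let $\Pr_z$ be the law under which the $n$th replication of alternative $i$ is $N(z_i(n),\sigma_i^2)$, independently of the others.

\begin{lemma}\label{lem:com}
Let $x\in\mathbb R^k$, and let $E$ be an event on which $\sum_i\sum_{n\le N_i}(z_i(n)-x_i)^2/\sigma_i^2\le v$. Then $\Pr_x(E)\ge e^{-v}\Pr_z(E)^2$.
\end{lemma}

\begin{IEEEproof}
If step $t$ takes the $n$th replication $X$ of alternative $i$, put $h_t=(z_i(n)-x_i)/\sigma_i$ and $\epsilon_t=(X-x_i)/\sigma_i$. The likelihood ratio of $\Pr_z$ to $\Pr_x$ is $Z=\exp\sum_t(h_t\epsilon_t-h_t^2/2)$. On $E$, we have $Z^2\le e^v\exp\sum_t(2h_t\epsilon_t-2h_t^2)$. The last exponential has mean one under $\Pr_x$, since $h_t$ is determined before $\epsilon_t$ is observed. The Cauchy--Schwarz inequality then gives $\Pr_z(E)^2\le e^v\Pr_x(E)$.
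\end{IEEEproof}

We can now state the main result. Let $K=16\cdot300^2$ and $M_k=(L+1)2^{k/2}(k!)^2$.

\begin{thm}\label{thm:main}
For every $\mu\in\mathbb R^k$, every goal $\G$ and every $T\ge1$,
\begin{equation}\label{eq:lb}
\PICS_T^*(\mu,\G)\ge(k!)^{-2}\exp\big(-300^2\eta_*^2T/\sigma_{\min}^2\big).
\end{equation}
Consequently, for every budget $T'\ge(L+1)\max(K\kappa T,4k)$,
\begin{equation}\label{eq:finite}
\PICS_{T'}(\HAR,\mu,\G)\le M_k\,\PICS^*_T(\mu,\G),
\end{equation}
and
\begin{equation}\label{eq:rate}
\Psi(\HAR,\mu,\G)\ge\frac{\eta_*^2}{16(L+1)\sigma_{\max}^2}\ge\frac{\Psi^*(\mu,\G)}{K\kappa(L+1)}.
\end{equation}
\end{thm}

\begin{IEEEproof}
If $\eta_*=\infty$, HAR never errs and the claims are trivial. Otherwise let $\eta>\eta_*$, and take an $\eta$-accurate run whose output $B$ has $\mu_B\notin\G$. Let $z$ be the scripts of Theorem~\ref{thm:script}. For each possible value of $(N_1,\dots,N_k,S)$, fix one $x$ as in that theorem.

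For an arbitrary policy, let $E_x$ be the event that its sample sizes and its selection lead to $x$. These events partition the sample space. On $E_x$ we have $x_{\widehat S}\preceq\mu_B$, so $x_{\widehat S}\notin\G$. With $v=(300\eta)^2T/\sigma_{\min}^2$, Lemma~\ref{lem:com} yields
$$\sum_{x\in\Pi(\mu)}\PICS_T(\pi,x,\G)\ge e^{-v}\sum_{x\in\Pi(\mu)}\Pr\nolimits_z(E_x)^2\ge\frac{e^{-v}}{|\Pi(\mu)|}.$$
Divide by $|\Pi(\mu)|\le k!$ and let $\eta\downarrow\eta_*$ to obtain (\ref{eq:lb}). Proposition~\ref{prop:up} now gives (\ref{eq:finite}) and (\ref{eq:rate}).
\end{IEEEproof}

\begin{remark}
HAR is available to the oracle, so $\Psi^*$ is also at least the middle term of (\ref{eq:rate}). For a common variance $\sigma^2$, the quantity $\eta_*^2/\sigma^2$ thus determines the optimal exponent of every instance and goal within a factor $O(\log k)$. The constant $K$ is crude, but it does not enter the policy. Because $M_k$ grows quickly with $k$, (\ref{eq:finite}) is informative only at small error probabilities.
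\end{remark}

Since $M_k$ does not depend on $\mu$ or $\G$, the comparison carries over to Bayesian criteria.

\begin{coro}
Let $\mu$ have an exchangeable prior, and let the loss of selecting $S$ be $\phi(\mu,\mu_S)\ge0$. Suppose that $\phi$ is measurable, invariant under rearrangements of its first argument, and nonincreasing for $\preceq$ in its second. For $T'$ as in Theorem~\ref{thm:main}, the Bayes risk of HAR with budget $T'$ is at most $M_k$ times that of any policy with budget $T$.
\end{coro}

\begin{IEEEproof}
For $t\ge0$, the collection $\G_{\mu,t}=\{v:\phi(\mu,v)\le t\}$ is a goal. The Bayes risk of $\pi$ equals $\int_0^\infty\E\,\PICS_T(\pi,\mu,\G_{\mu,t})\,dt$. By exchangeability, the error probability in this formula may be replaced by its average over $\Pi(\mu)$. That average is at least $\PICS_T^*(\mu,\G_{\mu,t})$, and (\ref{eq:finite}) applies.
\end{IEEEproof}

The corollary covers the objective of \cite{zhang2021} when the prior means are i.i.d., and it covers expected opportunity cost. We next show that the logarithm in (\ref{eq:rate}) is needed. The proof adapts the multiscale constructions for $m=1$ in \cite{carpentier2016,degenne2023,goldberger2026} to subsets and to our oracle.

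\begin{thm}\label{thm:sharp}
Let all variances equal one, and let $\pi$ be any sequence of policies. There is a $\mu$ with a unique best alternative such that, for the goal $\G$ of containing the best, $0<\Psi^*(\mu,\G)<\infty$ and
$$\Psi(\pi,\mu,\G)\le\frac{64}{\lfloor\log_2(d+1)\rfloor}\,\Psi^*(\mu,\G).$$
The same holds with $m$ in place of $d$ for the goal of excluding a unique worst alternative.
\end{thm}

\begin{IEEEproof}
Let $J=\lfloor\log_2(d+1)\rfloor$. Use constant scripts $z_i(n)=z_i$. The vector $z$ has $m$ entries equal to $0$, has $2^{j-1}$ entries equal to $-k^j$ for each $1\le j\le J$, and has all remaining entries equal to $-k^{J+1}$.

List the unselected alternatives in decreasing order of $z_i$, and let $D_j$ consist of those in places $2^{j-1},\dots,2^j-1$. Only $d-2^j+1$ entries of $z$ are below $-k^j$, so $z_i\ge-k^j$ on $D_j$. Some $D_j$ receives at most $T/J$ replications, and hence some $i\in D_j$ has $N_i\le2T/(J2^j)$. There are at most $kJ$ pairs $(i,j)$. So for one fixed pair, this event has $\Pr_z$-probability at least $1/(kJ)$ for infinitely many $T$.

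Let $\mu$ be $z$ with its $i$th entry replaced by $k^j$. On the event just described, the best alternative is not selected. Lemma~\ref{lem:com} with $v=8k^{2j}T/(J2^j)$ gives $\Psi(\pi,\mu,\G)\le8k^{2j}/(J2^j)$.

The oracle can proceed as follows. It samples each alternative $\lfloor T/(2k)\rfloor$ times and discards the $d-2^j+1$ lowest averages. It then samples any $2^j$ survivors $\lfloor T/2^{j+1}\rfloor$ times each and discards all of these but the highest. Two averages of $n$ replications, with means $\Delta$ apart, are misordered with probability at most $e^{-n\Delta^2/4}$. The first phase loses the best alternative only if it falls below one with mean at most $-k^{j+1}$. The second phase loses it only if it falls below one with mean at most $0$. Thus
$$\Psi^*(\mu,\G)\ge\min\Big(\frac{k^{2j+2}}{8k},\frac{k^{2j}}{8\cdot2^j}\Big)=\frac{k^{2j}}{8\cdot2^j},$$
and $\Psi^*$ is finite by (\ref{eq:lb}). This proves the first claim. The second follows by negating the means and complementing the selection.
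\end{IEEEproof}

Since $\max(m,d)\ge k/2$, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that, for a common variance and every $m$, the largest fraction of the oracle exponent that one policy can guarantee over all instances and goals is $\Theta(1/\log k)$.

\begin{remark}
A loss proportional to $\kappa$ is also unavoidable in general. Take $k=2$, $m=1$, $\sigma_1^2=1$, $\sigma_2^2=\kappa$ and $\mu=(0,\pm1)$, with the goal of selecting the best. Lemma~\ref{lem:com} with zero scripts shows that any policy has exponent at most $1/\kappa$ for one of the two signs. The oracle attains exponent $1/8$ by sampling only the first alternative.
\end{remark}

\section{Examples}\label{sec4}

We return to the goal of \cite{zhang2021} and ask how much budget a subset saves. The examples are analytical. Assume unit variances and a unique best alternative, and let $\Delta_j=\mu_{\langle1\rangle}-\mu_{\langle j\rangle}$. Any failing run bounds $\Psi^*$ from above through (\ref{eq:lb}). In the other direction,
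\begin{equation}\label{eq:sr}
\Psi^*\ge\frac1{4\mathcal H},\qquad\mathcal H=\frac{m}{\Delta_{m+1}^2}+\sum_{j>m}\frac1{\Delta_j^2}.
\end{equation}
To see this, let the oracle use successive rejects \cite{audibert2010}. When $j>m$ alternatives remain, it brings each up to $\lfloor T/(\mathcal H\Delta_j^2)\rfloor$ replications and drops the lowest. This uses at most $T$ replications. The best alternative is dropped at that point only if it falls below one whose gap is at least $\Delta_j$, and a union bound gives (\ref{eq:sr}).

\emph{Example 1: evenly spaced means.} Let $\Delta_j=(j-1)\Delta$ and $m\le k/2$. Then $\mathcal H\le3/(m\Delta^2)$. Let $s$ be the last stage with $\rho_s\ge m$. Then $\rho_s<2m$ and $W_s\ne\emptyset$, and nothing is accepted before stage $s$. Consider the run whose only error lowers the best alternative by $3m\Delta$ at stage $s$. The set $A_s$ consists of fewer than $3m$ leading alternatives, so the best is rejected. Hence $\eta_*^2\le9m\Delta^2$ and
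$$\Psi^*=\Theta(m\Delta^2).$$
A subset of size $m$ thus multiplies the optimal exponent by a factor of order $m$.

\emph{Example 2: a cliff.} Let the means be $0$ once, $-\varepsilon$ for $m-1$ alternatives, and $-\Delta$ for the other $d$, where $0<\varepsilon\le\Delta/\sqrt k$. Then $\mathcal H=k/\Delta^2$. If $m\le d$, a run can reject the best alternative at stage $0$ by reporting it at $-\Delta$. If $m>d$, a run can accept a poor alternative at stage $0$ by reporting it at $0$, and can report the best at $-\varepsilon$ throughout, with ties broken against it. Both runs omit the best. Since $\rho_0\ge k/2$, we get $\eta_*^2\le4\Delta^2/k$ and
$$\Psi^*=\Theta(\Delta^2/k)\qquad\text{for every }m.$$
For $m=k-1$, the limiting ratios of \cite{zhang2021} involve only two alternatives, and comparing two alternatives at distance $\Delta$ has exponent $\Delta^2/8$. Yet even the oracle falls short of this by a factor of order $k$, because it must first find the poor alternative. Vanishing sampling ratios therefore do not by themselves imply a saving in the budget needed for a small error probability.

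In both examples, HAR attains the stated order up to a factor $O(\log k)$.

\section{Conclusion}\label{sec5}

For normal alternatives with a common variance, a sampling policy need not know what good enough means. Given only the size of the subset and the budget, HAR comes within a factor $O(\log k)$ of the oracle exponent on every instance and for every monotone goal, and no policy improves this order uniformly over instances and goals.

Three questions remain open here. The first is the best value of the constant $K$. The second is whether the prefactor in (\ref{eq:finite}) can be removed, which would extend the comparison to moderate error probabilities. The third is the exact loss for the single goal of containing the best when $k-m$ is very small, where our bounds $\log(k-m+1)$ and $\log k$ differ in order.

\end{document}
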